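# When Contrastive Matching Discards Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching and prediction can divide a limited code differently among later requests. We ask whether this is their only disagreement: is a matching-optimal code at least prediction-optimal for some other mixture of requests? For two uniform $n$-bit strings with randomly masked requests, it is not. At every fixed candidate count, one explicit code of raw bits and parities predicts better than every matching optimum on all four kinds of request, by a margin proportional to $n$. Two results produce this gap. Gated codes, whose unstored address bits select the coordinates to store, match exponentially better than every linear code. An inequality over all randomized encoders then shows that any such improvement costs predictive information. We also locate where the effect ends. With mask retention $a$ and $K$ candidates, matching optima discard $o(n)$ bits if and only if $\log_2K\ge an/2-o(n)$. At fixed $K$, masking bits in pairs reduces the discarded information to $O(\log n)$.

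## 1 Introduction

Contrastive training asks a representation to pick a related observation out of a list (van den Oord et al., 2018). It can neglect features that a later task needs (Chen et al., 2021; Robinson et al., 2021). Anonymous (2027) explains one such loss as allocation. A finite list limits the reward from an easy request, so matching moves storage toward harder ones. In that paper's Gaussian model, every optimal linear code divides whole directions among the requests. In its bit-string experiments, some matching codes lose under the training workload but win under another. The best matching code for bit strings is left undetermined.

If allocation were the whole explanation, information denied to one request would be available to another, and some workload would justify the matching optimum. We test this on the same source.

Take two independent uniform 128-bit strings and a 128-bit code. Three quarters of requests concern the first string, and half of all requests supply the string that was not requested. Each request covers a random half of the coordinates on average, and matching uses 1,024 candidates. This is one of the experimental settings of Anonymous (2027).

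A natural code stores 66 bits of the first string and 62 of the second. Now modify its treatment of each string. Let one source bit choose between two disjoint 61-bit blocks. Store the chosen block in place of 61 fixed bits, and do not record the choice. Prediction becomes worse for every kind of request, because the predictor may not know which block it holds. Yet the matching loss falls more than 10% below that of every linear code (Table 1).

Table 1: **A gate helps matching and hurts every request.** Bayes matching losses are in units of $1023(3/4)^{64}$ bits. The bound .848 holds for every linear code. Predictive information is in bits, with or without the other string, to within $10^{-7}$. Appendix B.2 derives the entries.

| Code | Matching loss | Information, string 1 | Information, string 2 |
|---|---|---|---|
| 66 and 62 fixed bits | $\ge .848$ | 33 | 31 |
| One gate per string | $\le .761$ | 32.5 | 30.5 |

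Several earlier results separate testing objectives from mutual information. InfoNCE targets a $K$-way Jensen–Shannon divergence (Ryu et al., 2025), and per-sample encoders chosen for an error exponent can differ from information-bottleneck encoders (Tang & Han, 2026). Closest to our analysis, Graczyk et al. (2021) give a single-letter exponent for guessing from a compressed description. Their guesser has no later context. Here all candidates share a mask, and coordinatewise channels cannot reach the optimal exponent. Under bit flips, nonlinear quantizers can retain more information than coordinates (Chandar & Tchamkerten, 2014; Mahdavifar & Beirami, 2026). Under masks, coordinates already retain the most, and we show that exponentially better matching requires retaining less.

We measure the information that a code gives to no request and prove that matching optima discard a linear amount, up to a sharp candidate threshold. The regret bounds of Anonymous (2027) concern one workload and are consistent with reallocation. Ours hold for all workloads at once.

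## 2 Allocated and discarded information

We use the model of Anonymous (2027, Section 2). The strings $U_1,U_2\in\{0,1\}^n$ are independent and uniform. A possibly randomized encoder stores $Z$, which has at most $2^n$ values. Three independent choices follow:

- The request $J$ equals 1 with probability $p$, and 2 otherwise.
- The other string $U_{3-J}$ is supplied with probability $r$.
- A mask $S$ keeps each coordinate independently with probability $a$.

The target is $U_{J,S}$. Unless stated otherwise, $p,r,a\in(0,1)$ are fixed. Logarithms are binary, and $\bar a=\min(a,1-a)$.

The requested string and the availability of the other define four *modes*. Let $w$ be the smallest of their probabilities. Their predictive informations are

$$M_j=I(U_{j,S};Z\mid S),\qquad N_j=I(U_{j,S};Z\mid S,U_{3-j}),\qquad j=1,2.$$

The least prediction log loss in a mode is $an$ minus its information.

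An *allocation* stores $U_1$ at $k_1$ positions, $U_2$ at $k_2$ other positions, and $U_1\oplus U_2$ at the rest. It has $M_j=ak_j$ and $N_j=a(n-k_{3-j})$, so its four informations always sum to $2an$. We define a code's *discarded information* as

$$W(Z)=2an-M_1-M_2-N_1-N_2 .$$

Write $I_j=I(U_j;Z)$ and $\delta_j=aI_j-M_j$.

**Proposition 1 (No workload recovers discarded information).** *Every code satisfies $\delta_j\ge0$ and $W\ge\delta_1+\delta_2$. Under any distribution on the modes with smallest probability $w'$, the allocation $k_j=\lfloor I_j\rfloor$ lowers the code's prediction loss by at least $w'W-1$.*

The erasure bounds of Anonymous (2027), rederived in Appendix A.1, give

$$I_1+I_2\le n,\qquad M_j\le aI_j,\qquad M_j\le N_j\le a(n-I_{3-j}).\tag{1}$$

The four nonnegative gaps $aI_j-M_j$ and $a(n-I_{3-j})-N_j$ sum to $W$. The stated allocation closes each gap to within one bit, which proves the proposition.

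### 2.1 Matching optima are far from every allocation

A critic sees the code, the request, the mask, any supplied string and $K\ge2$ candidate targets. One candidate, in a uniform position, is the true target. The others are independent and uniform on $\{0,1\}^S$. Let $L(Z)$ be the least expected log loss for the position, and let $L^*$ be its minimum over encoders.

**Theorem 2 (A sharp candidate threshold).**

*(i) For every $\lambda<a/2$ there is $c>0$ such that, for all large $n$ and all $2\le K\le2^{\lambda n}$, every code with $L(Z)\le2^{cn}L^*$ has $W(Z)\ge cn$.*

*(ii) For all $n$ and $K$, every code satisfies*

$$w\,W(Z)\le L(Z)-L^*+[an/2-\log K]_++\sqrt n/4+2 .$$

A sequence of matching optima therefore has $W=o(n)$ exactly when $\liminf n^{-1}\log K\ge a/2$. The threshold does not depend on $p$ or $r$. Above it, the objectives may still prefer different allocations.

For shorter lists, the loss reaches every mode. Put

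$$\beta_\rho=1-a+a2^{-\rho},\qquad \kappa_\rho=-\log\beta_\rho,\qquad \gamma_\rho=\beta_{\rho/(1+\rho)}\,\beta_{\rho^2/(1+\rho)},$$

$$\sigma_\rho=\log\frac{2\beta_\rho}{\beta_\rho+\gamma_\rho},\qquad \mu_\rho=\frac{\sigma_\rho}{1+\sigma_\rho}.$$

Since $\beta_{x+y}-\beta_x\beta_y=a(1-a)(1-2^{-x})(1-2^{-y})$, we have $\mu_\rho>0$ for $\rho>0$.

**Theorem 3 (One allocation wins in every mode).** *Suppose $\log K=o(n)$, and let $c_a=\bar a\kappa_1\mu_1/12>0$. Every sequence of codes with $L(Z)\le2^{o(n)}L^*$ has $I_1,I_2=n/2+o(n)$. The allocation*

$$k_1=k_2=\lfloor(1/2-c_a/a)n\rfloor$$

*has prediction loss smaller by at least $c_an-o(n)$ in each of the four modes.*

The matching optimum thus fills its budget, to leading order, with information about the individual strings. It stores part of that information in a form that masking destroys. The proved margin is small: $c_{1/2}\approx3.5\times10^{-4}$. Appendices A.3 and D prove both theorems, using the next two sections.

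## 3 Unstored address bits improve matching

Below the threshold, the loss of a good code comes mostly from unlucky masks. With fixed stored coordinates, one unlucky mask both weakens the evidence for the positive and makes a negative easier to accept. A gate checks different candidates on different coordinates, which separates these events.

A *gate* has a $t$-bit address $G$ and $m$ pairs of further source bits. A fixed table $\pi:\{0,1\}^t\to\{0,1\}^m$ selects one member of each pair. The code stores the $m$ bits selected by $\pi(G)$ and omits $G$. This is a multiplexer with many outputs. Omitting the address is a form of binning (Wyner & Ziv, 1976), a device also used in distributed testing (Weinberger & Kochman, 2019).

**Proposition 4 (Address bits count without being stored).** *For every $\rho\in(0,1]$, $n$ and $K$, some deterministic $n$-bit code with one gate per string satisfies*

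$$L(Z)\le\frac{24}{\rho}\,K^\rho\,2^{-(1+\mu_\rho)\kappa_\rho n/2}.$$

Storing half of each string gives this bound without the factor $1+\mu_\rho$. For $t\le\sigma_\rho m$, each address bit improves the exponent as much as a stored bit, while using no storage (Appendix B.1). Parities cannot reproduce the effect.

**Proposition 5 (Allocations are the best linear codes).** *For every $\mathbb F_2$-linear code within the budget, some allocation has no larger matching loss in any mode.*

Allocations have $W=0$. In the range of Theorem 2(i), every linear code therefore has loss greater than $2^{cn}L^*$.

## 4 The predictive price of a better exponent

The construction leaves open whether another nonlinear code could match as well and lose nothing. We rule this out one string at a time.

Let $U$ be a uniform $n$-bit string, and let $Z$ be the output of any finite channel applied to it. Write $L(U;Z)$ for the Bayes matching loss with target $U_S$, and put

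$$I=I(U;Z),\qquad\delta=aI-I(U_S;Z\mid S),\qquad\mathcal E(k)=\max_{0\le\rho\le1}\{\kappa_\rho k-\rho\log K\}.$$

Here $\mathcal E(k)$ is the random-coding exponent (Gallager, 1965) of $k$ raw bits.

**Theorem 6 (Beating raw bits requires discarding).** *For every $n$, every $K\ge2$ and every channel,*

$$\delta\ge\frac{\bar a}{3}\left[\log\frac1{L(U;Z)}-\kappa_1I-\log(n+1)\right].\tag{2}$$

*Along any sequence with $\delta=o(n)$, and for arbitrary candidate counts,*

$$\log\frac1{L(U;Z)}\le\mathcal E(I)+o(n).\tag{3}$$

The coefficient in (2) does not depend on $n$. The linear dependence has the right order: at $K=2$, a gate with $t\le\sigma_1m$ gains at least $\kappa_1t-O(1)$ in the exponent and has $\delta\le(1-a)t$. Coordinatewise channels have $\delta=0$, so they cannot improve on raw bits exponentially.

For two strings, $L(Z)\ge wL(U_j;Z)$. If any normalized critic attains population loss $\widehat L$, summing (2) gives

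$$W(Z)\ge\frac{\bar a}{3}\left[2\log\frac{w}{(n+1)\widehat L}-\kappa_1n\right].$$

The proof of Theorem 6 has three steps. A code with small $\delta$ can be supplemented, at small information cost, so that its posteriors are nearly products. For a nearly product posterior, we construct an unlucky mask one coordinate at a time. A two-point inequality shows that this costs no more, per bit of information, than it does for a raw bit (Appendix C).

## 5 Agreement cases

The effect depends on the granularity of the mask. Let $n$ be even, and suppose the mask keeps disjoint *pairs* of coordinates independently with probability $a$. Every allocation has the same four informations as before, and (1) still holds.

**Proposition 7 (Paired masks remove the linear loss).** *Under paired masks with $a\in(0,1]$, every matching optimum satisfies*

$$W(Z)\le8\log\frac{3K(n+1)}{w}.$$

A code can now store one bit from every independently masked unit, so gating has no further units over which to spread its risk (Appendix E). The case $a=1$ is the unmasked source. For subexponential $K$, the allocation account is therefore correct to leading order for unmasked and pair-masked strings, and fails when bits are masked individually.

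## 6 Conclusion

Matching can prefer a code that is worse for every kind of prediction request. For masked bit strings, its optima discard a linear amount of information until the list has about $2^{an/2}$ candidates. These statements concern population losses with target candidates. The losses below the threshold are exponentially small, and we do not claim that training finds gates. The optimal code and its exponent remain unknown. At $a=1/2$ and fixed $K$, Proposition 4 and (14) place the exponent per coordinate between .2117 and .2285, compared with about .2075 for linear codes.

# Supporting material

Appendix A treats allocations, and Appendix B constructs gated codes. Appendix C proves the bound over all encoders. Appendix D combines these results, and Appendix E treats paired masks.

## A Allocations and linear codes

### A.1 Information as a function of retention

For a channel $U\to Z$, let $\psi(b)=I(U_S;Z\mid S)$ when the mask has retention $b$. Differentiating in each inclusion probability, and using independence of the source bits, gives

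$$\psi'(b)=\sum_i\mathbb E_S\,I(U_i;Z,U_{S\setminus i}).\tag{4}$$

This is the identity behind the erasure area theorem (Ashikhmin et al., 2004). Each information term increases with $S$, so $\psi$ is convex. Hence $bI-\psi(b)$ is concave and vanishes at 0 and 1. It follows that

$$\psi(b)\le bI,\qquad \delta\ge\bar a\,\theta,\quad\text{where }\theta=I-2\psi(1/2).\tag{5}$$

Apply the first bound to the channels $U_j\to Z$ and $U_j\to(Z,U_{3-j})$. The second channel has masked information $N_j\ge M_j$ and total information $I(U_1,U_2;Z)-I_{3-j}$, which lies between $I_j$ and $n-I_{3-j}$. This proves (1). The argument is unchanged when pairs replace single bits.

### A.2 Proof of Proposition 5

Fix a linear code and a mode. The linear functionals of the requested string that the critic can compute form a subspace $\mathcal C\subseteq\mathbb F_2^n$. Its dimension is $I_j$ without the other string and at most $n-I_{3-j}$ with it.

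Given $S$, the target's posterior is uniform on an affine subspace. Its codimension $\nu$ is the dimension of the space of elements of $\mathcal C$ supported in $S$. The Bayes loss is

$$\mathbb E\log\big(1+\mathrm{Bin}(K-1,2^{-\nu})\big),\tag{6}$$

which decreases in $\nu$. Choose a set $\Gamma$ of $\dim\mathcal C$ coordinates on which restriction of $\mathcal C$ is injective. Then $\nu\le|S\cap\Gamma|$, which is the value for that many raw bits. The allocation $(k_1,k_2)=(I_1,I_2)$ is therefore at least as good in every mode. □

### A.3 Proof of Theorem 2(ii)

By (1), the intervals $[M_1,an-N_2]$ and $[M_2,an-N_1]$ are nonempty. Let $x$ and $y$ be their respective points nearest to $an/2$. If $x>an/2$, then $x=M_1\le N_1\le an-y$. The case $y>an/2$ is symmetric, so $x+y\le an$ in all cases.

Replace $(M_1,N_2,M_2,N_1)$ by $(x,an-x,y,an-y)$. Each entry $v$ becomes some $v'\ge v$, and the increases sum to $W$. Whenever $v'>v$, the choice of nearest points gives $v'\le an/2$. Thus

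$$[\log K-v]_+-[\log K-v']_+\ge v'-v-[an/2-\log K]_+ .$$

The InfoNCE bound (Poole et al., 2019) shows that $Z$ has loss at least $[\log K-v]_+$ in the corresponding mode.

Compare it with the allocation $k_1=\lfloor x/a\rfloor$, $k_2=\lfloor y/a\rfloor$. In each mode $\nu$ is binomial, with mean at least $v'-1$ and variance at most $n/4$. By Jensen's inequality, (6) is at most

$$\mathbb E\log(1+K2^{-\nu})\le1+\mathbb E[\log K-\nu]_+\le[\log K-v']_++2+\sqrt n/4 .$$

Average over modes and subtract the two bounds. □

## B Gated codes

For $g\ge0$ on a cube, write $\|g\|_s=(\mathbb E_{\rm unif}\,g^s)^{1/s}$, and let $g_S$ be its average over the coordinates outside $S$. Let $f_z$ be the density of $P(U\mid Z=z)$ relative to the uniform law. Define

$$F_\rho(g)=\mathbb E_S\|g_S\|_{1/(1+\rho)},\qquad F_\rho(U;Z)=\mathbb E\,F_\rho(f_Z).$$

The latter multiplies across separately encoded blocks. A raw bit contributes $\beta_\rho$, and an ignored bit contributes 1.

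Put $f=(f_Z)_S$ and $s=1/(1+\rho)$, and label the positive candidate $X_1$. The Bayes loss on one list is

$$\log\Big(1+\sum_{k\ge2}\frac{f(X_k)}{f(X_1)}\Big)\le\frac1s\log\Big(1+\sum_{k\ge2}\frac{f(X_k)^s}{f(X_1)^s}\Big)\le\frac3\rho\Big(\sum_{k\ge2}\frac{f(X_k)^s}{f(X_1)^s}\Big)^{\rho}.$$

The steps use subadditivity of $x^s$ and $\ln(1+x)\le x^\rho/\rho$. As in Gallager (1965), apply Jensen's inequality to the negatives and use $1-s\rho=s$. This gives

$$L(U;Z)\le\frac3\rho K^\rho F_\rho(U;Z),\qquad 0<\rho\le1.\tag{7}$$

A critic may ignore a supplied string, so this also bounds the mode in which the other string arrives.

### B.1 Proof of Proposition 4

We drop the subscript $\rho$ from $\beta,\gamma,\sigma,\mu$. Fix a gate, its stored word and a mask that retains $v$ address bits.

For an address $g$, let $\nu_g$ count the retained coordinates selected by $\pi(g)$. Let $\phi_g(x)$ equal $2^{\nu_g}$ when $x$ agrees with the stored word on those coordinates, and zero otherwise. Then

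$$f(x)=2^{-(t-v)}\sum_{g\text{ consistent with }x}\phi_g(x).$$

Put $y_g=\mathbb E_{\rm unif}\,\phi_g^s=2^{-(1-s)\nu_g}$. A uniform $x$ is consistent with $g$ with probability $2^{-v}$, independently of $\phi_g(x)$. Subadditivity of $x^s$ and then of $x^\rho$ gives

$$\|f\|_s\le2^{-t-\rho v}\Big(\sum_gy_g\Big)^{1+\rho}\le2^{-t-\rho v}\sum_{g,g'}y_gy_{g'}^\rho .$$

Now average over the mask. The address contributes $\mathbb E2^{-\rho v}=\beta^t$. A pair contributes $\beta$ if $g$ and $g'$ select the same member, and $\gamma$ otherwise. With $d(g,g')$ the Hamming distance between $\pi(g)$ and $\pi(g')$,

$$F_\rho(\text{gate})\le\beta^t\,2^{-t}\sum_{g,g'}\beta^{\,m-d(g,g')}\gamma^{\,d(g,g')}.\tag{8}$$

For a uniformly random table, the right side has mean

$$\beta^t\left\{\beta^m+(2^t-1)\Big(\frac{\beta+\gamma}2\Big)^m\right\}.$$

If $t\le\sigma m$, some table therefore has $F_\rho(\text{gate})\le2\beta^{m+t}$.

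Take $h=\lfloor n/2\rfloor$, $t=\lfloor\mu h\rfloor$ and $m=h-t$, so that $t\le\sigma m$. Encode each string by this gate and $t$ further raw bits. This reads $2h\le n$ coordinates and stores $h$ bits. Since $\beta\ge1/2$ and $h+t\ge(1+\mu)n/2-2$,

$$F_\rho\le2\beta^{h+t}\le8\beta^{(1+\mu)n/2}.$$

Equation (7) completes the proof. □

The stored bits of a gate are uniform and independent of $G$. Hence $I(U_S,G;Z\mid S)=aI$, and

$$\delta=I(G;Z\mid U_S,S)\le(1-a)t.\tag{9}$$

### B.2 The 128-bit example

Here $a=r=1/2$, $p=3/4$ and $K=1024$. At $\rho=1$, we have $\beta=3/4$ and $\gamma=(1+2^{-1/2})^2/4$. We measure losses in units of $1023\beta^{64}$.

*The gated code.* The $K$-candidate loss is at most $K-1$ times the two-candidate loss. The latter equals $\frac12\mathbb E[(f+f')h_2(f/(f+f'))]$, where $f,f'$ are density values at independent uniform points and $h_2$ is binary entropy. The bound $h_2(x)\le2\sqrt{x(1-x)}$ (Lin, 1991) gives $L(U;Z)\le(K-1)F_1(U;Z)$.

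Use $t=1$, $m=61$ and complementary table rows. Add five raw bits of string 1 and one of string 2. By (8), and since $(\gamma/\beta)^{61}<.171$, the loss is at most

$$\big(\tfrac34\beta^2+\tfrac14\beta^{-2}\big)\,\beta\,\{1+(\gamma/\beta)^{61}\}<.761 .$$

An erased address is determined by $(Z,U_S,S)$ unless the unselected block agrees with the stored word on its retained positions. That event has probability $\beta^{61}<10^{-7}$. By (9), each mode loses half a bit, to within $10^{-7}$.

*Linear codes.* By (6) and Bonferroni's inequality, $k$ raw bits have loss at least $1023\beta^k\{1-511(5/6)^k\}$ bits. The factor in braces exceeds .98 for $k\ge56$.

Consider an allocation with $k_1,k_2\ge56$. Its modes form two pairs with bit counts $k$ and $128-k$ and probabilities $3/8$ and $1/8$. The arithmetic–geometric mean inequality bounds its loss below by $.98\sqrt3/2>.848$ units. If some $k_j<56$, that mode alone contributes at least $\frac18(.98)\beta^{-8}>1$ unit. Proposition 5 extends the bound to all linear codes.

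## C A bound over all encoders

We repeatedly use the change-of-measure inequality

$$\mathbb E_Q\,\varphi\le D(Q\|Q')+\log\mathbb E_{Q'}2^\varphi.\tag{10}$$

### C.1 One coordinate

The next inequality is related to the extremality of erasure and symmetric channels for Gallager's function (Alsan, 2015). We prove the form needed here.

**Lemma 8 (Two-point power means).** *For $g\ge0$ on $\{0,1\}$ and $\rho\in[0,1]$,*

$$(1-a)\|g\|_1+a\|g\|_{1/(1+\rho)}\ge\|g\|_{1/(1+\kappa_\rho)}.$$

*Proof.* By continuity, assume $g>0$. Since $2^{-(1+\kappa_\rho)}=(1-a)2^{-1}+a2^{-(1+\rho)}$, it suffices to show that $\Psi(\tau)=\|g\|_{1/\tau}$ is a convex function of $2^{-\tau}$ for $\tau\in[1,2]$. This is equivalent to $\Psi''+\Psi'\ln2\ge0$.

Let $q$ be the distribution proportional to $g^{1/\tau}$. Let $H$ be its entropy in nats, $D=\ln2-H$, and $V=\mathrm{Var}_q(\ln q)$. Differentiation gives $(\ln\Psi)'=-D$ and $(\ln\Psi)''=V/\tau$. Therefore

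$$\Psi''+\Psi'\ln2=\Psi\,(V/\tau-DH),$$

and it remains to prove $2DH\le V$.

After relabeling, $q=(e^x,e^{-x})/(2\cosh x)$ with $x\ge0$. Then $V=x^2/\cosh^2x$. Concavity of $\tanh$ on $[0,\infty)$ gives

$$D=x\tanh x-\ln\cosh x\le\tfrac12x\tanh x .$$

Also $H=\ln(1+e^{-2x})+2x/(1+e^{2x})\le(1+2x)e^{-2x}$. Hence

$$2DH\cosh^2x\le\tfrac x4(1+2x)(1-e^{-4x})\le x^2 .$$

The last step is a rearrangement of $\tanh2x\le2x$. □

Let $P$ be the law of one bit. Consider a joint law $Q$ for a mask bit and that source bit, with source marginal $P$. Write $q$ for the source law given retention, and define

$$A(Q)=D\big(Q\,\|\,\mathrm{Bern}(a)\otimes P\big),\qquad B(Q)=\sum_xQ(1,x)\log\big(2q(x)\big).$$

These are the cost of changing the mask and the information left visible. Both are nonnegative, continuous and convex in $Q$, with $B=0$ if retention has probability zero.

**Lemma 9 (An unlucky mask for one bit).** *For every $P$ and $\rho\in[0,1]$, some such $Q$ has $A+\rho B\le\kappa_\rho k$, where $k=1-H(P)$.*

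*Proof.* Put $s=1/(1+\rho)$. For $g=(1-y,y)$, let $\Phi=(1-a)\|g\|_1+a\|g\|_s$, let $q$ be proportional to $g^s$, and set

$$Q(0,x)=\frac{(1-a)g(x)}{2\Phi},\qquad Q(1,x)=\frac{a\|g\|_s\,q(x)}{\Phi}.$$

As $y$ runs through $[0,1]$, the marginal probability of $x=1$ moves continuously from 0 to 1. Choose $y$ so that the marginal is $P$. Because $(2q)^{1+\rho}=g/\|g\|_s$, both values of the mask bit contribute the same logarithm:

$$A+\rho B=\sum_xP(x)\log\frac{g(x)}{2\Phi P(x)}=\mathbb E_P\log g-k-\log\Phi .$$

Inequality (10), with the uniform reference, gives $\mathbb E_P\log g\le(1+\kappa_\rho)k+\log\|g\|_{1/(1+\kappa_\rho)}$. Lemma 8 bounds the last norm by $\Phi$. □

### C.2 One posterior

Let $P$ be a law on $\{0,1\}^n$, with density $f$ and marginals $P_i$. Let $\ell(P)$ be the Bayes matching loss when the positive string has law $P$. Its marginal information and total correlation are

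$$k=\sum_i\{1-H(P_i)\},\qquad C=\sum_iH(P_i)-H(P).$$

**Lemma 10 (Nearly product posteriors cannot beat raw bits).** *For every $P$ and $K\ge2$,*

$$\log\frac1{\ell(P)}\le\kappa_1k+C+\log(n+1),\tag{11}$$

$$\log\frac1{\ell(P)}\le\mathcal E(k)+C+\sqrt{8n(C+1)}+\log(n+1)+3.\tag{12}$$

*Proof.* **Ranks.** Let $u(S,x)$ be the fraction of $x'\in\{0,1\}^S$ with $f_S(x')\ge f_S(x)$. A list containing such a negative has loss at least one. Thus

$$\ell(P)\ge\mathbb E[1-(1-u)^{K-1}]\ge\max\big\{\mathbb Eu,\ \tfrac14\mathbb E\min(1,Ku)\big\}.$$

As in Arıkan (1996), a harmonic sum gives $\mathbb E_{\rm unif}[1/u]\le n+1$ for each $S$.

**Changing the mask.** Choose laws $Q_i$ with source marginals $P_i$. Under $Q$, draw $U\sim P$ and then draw the mask bits independently from $Q_i(\cdot\mid U_i)$. The divergence from the true law of $(S,U)$ is $A=\sum_iA(Q_i)$.

Let $Y=(S,U_S)$, and let $\bar Q$ be its law when $P$ is replaced by $\prod_iP_i$. Data processing gives $D(Q_Y\|\bar Q)\le C$. On the support of $\bar Q$, define

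$$\iota=\sum_{i\in S}\log\big(2q_i(U_i)\big),\qquad\xi=\frac{2^{-\iota}}{(n+1)u}.$$

Then $\log(1/u)=\log(n+1)+\iota+\log\xi$. The mean of $\iota$ is $B=\sum_iB(Q_i)$ under both $Q$ and $\bar Q$. Since $\bar Q(x\mid S)=2^{\iota-|S|}$, the harmonic bound gives $\mathbb E_{\bar Q}\xi\le1$.

Two applications of (10) yield

$$-\log\mathbb Eu\le A+\mathbb E_Q\log(1/u)\le A+B+C+\log(n+1).$$

Lemma 9 with $\rho=1$ proves (11).

**Longer lists.** Applying (10) to $\log\min(1,Ku)$ instead gives

$$\log\frac1{\ell(P)}\le2+A+[B-\log K]_++\log(n+1)+\mathbb E_Q[\log\xi]_++\mathbb E_Q[\iota-B]_+ .$$

By (10), $\mathbb E_Q[\log\xi]_+\le C+\log\mathbb E_{\bar Q}(1+\xi)\le C+1$.

Under $\bar Q$, the $n$ coordinate contributions to $\iota$ are independent. Each is at most one and has nonnegative mean. Each has second moment at most two, because $q\log^2(2q)\le1$ on $[0,1]$. The inequality $e^x\le1+x+x^2$ for $x\le1$ therefore gives

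$$\mathbb E_{\bar Q}2^{\eta(\iota-B)}\le2^{2n\eta^2},\qquad0<\eta\le1.$$

By (10), $\eta\,\mathbb E_Q[\iota-B]_+\le C+1+2n\eta^2$. Since $C\le n$, we may take $\eta^2=(C+1)/(2n)$. This bounds the last expectation by $\sqrt{8n(C+1)}$.

Finally, $A+\rho(B-\log K)$ is continuous, convex in $(Q_i)$ and affine in $\rho$, on compact convex domains. The minimax theorem and Lemma 9 give

$$\min_{(Q_i)}\{A+[B-\log K]_+\}=\max_{0\le\rho\le1}\min_{(Q_i)}\{A+\rho(B-\log K)\}\le\mathcal E(k).$$

This proves (12). □

### C.3 Making the posteriors nearly products

Austin (2018) approximates weakly dependent measures by low-information mixtures of products, in transportation distance. We need control of relative entropy in terms of $\theta$ from (5), and obtain it by resampling.

**Lemma 11 (Resampling each half from the other).** *There is a finite variable $T$, generated from $(U,Z)$ and fresh randomness, for which the quantities $k,C$ of the posterior $P(U\mid Z,T)$ satisfy*

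$$\mathbb E[k+C]\le I+2\theta,\qquad\mathbb Ek\ge I-\theta .$$

*Proof.* Let $\Lambda$ be an independent uniform subset of $[n]$. Independence of the source bits gives

$$I(U_\Lambda;U_{\Lambda^c}\mid Z,\Lambda)=I-2\psi(1/2)=\theta .$$

Given $(U,Z,\Lambda)$, independently draw $T_1$ from $P(U_{\Lambda^c}\mid U_\Lambda,Z)$ and $T_2$ from $P(U_\Lambda\mid U_{\Lambda^c},Z)$. Set $T=(\Lambda,T_1,T_2)$. Conditional independence of the two draws gives

$$I(U;T\mid Z)\le I(U_\Lambda;T_1\mid Z,\Lambda)+I(U_{\Lambda^c};T_2\mid Z,\Lambda)=2\theta .$$

Since $\mathbb E[k+C]=I(U;Z,T)$, the first claim follows.

Given $\Lambda$, both $(U_\Lambda,T_1,Z)$ and $(T_2,U_{\Lambda^c},Z)$ have the law of $(U_\Lambda,U_{\Lambda^c},Z)$. So $(Z,T)$ carries at least as much information about $U_i$ as does $Z$ together with the half not containing $i$. That half is a uniform subset of $[n]\setminus i$. By (4) and convexity of $\psi$,

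$$\mathbb Ek=\sum_iI(U_i;Z,T)\ge\psi'(1/2)\ge2\psi(1/2)=I-\theta.\qquad\square$$

### C.4 Proof of Theorem 6

Revealing $T$ to the critic cannot increase its loss, so $L(U;Z)\ge\mathbb E\,\ell(P(U\mid Z,T))$. Jensen's inequality, (11) and Lemma 11 give

$$\log\frac1{L(U;Z)}\le\mathbb E[k+C]-(1-\kappa_1)\mathbb Ek+\log(n+1)\le\kappa_1I+3\theta+\log(n+1).$$

Together with (5), this proves (2).

If $\delta=o(n)$, then $\theta=o(n)$. Lemma 11 gives $\mathbb Ek\le I+o(n)$ and $\mathbb EC\le3\theta=o(n)$. Fix $\epsilon\in(0,1)$. Since $0\le k\le n$, Markov's inequality gives $k\le\mathbb Ek+\epsilon n$ with probability at least $\epsilon/2$. It also gives $C\le\epsilon^2n$ with probability tending to one. For large $n$, both hold with probability at least $\epsilon/3$.

The function $\mathcal E$ is nondecreasing and 1-Lipschitz for every $K$. On this event, (12) therefore gives $\log(1/\ell)\le\mathcal E(I)+5\epsilon n+o(n)$. The same bound follows for $\log(1/L(U;Z))$. Letting $\epsilon\to0$ proves (3). □

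## D Every matching optimum

### D.1 Proof of Theorem 2(i)

Suppose the claim fails. Then along some sequence $n\to\infty$ there are codes with $W=o(n)$ and $L(Z)\le2^{o(n)}L^*$, with $n^{-1}\log K\to\lambda'<a/2$.

Choose $j$ with $I_j\le n/2$. Proposition 1 gives $\delta_j=o(n)$, and $L(Z)\ge wL(U_j;Z)$. By (3),

$$\frac1n\log\frac1{L^*}\le\max_{0\le\rho\le1}\{\kappa_\rho/2-\rho\lambda'\}+o(1).$$

The expression in braces has derivative $a/2-\lambda'>0$ at zero, so its maximum is attained at some $\rho>0$. Proposition 4 at this $\rho$ shows that the left side exceeds the maximum by at least $\mu_\rho\kappa_\rho/2-o(1)$. This is a contradiction. □

### D.2 Two bounds and a covering lemma

Write $F=F_1$. With the ranks of Lemma 10, Cauchy–Schwarz gives $\|f_S\|_{1/2}\le\mathbb E_{\rm unif}[f_Su]\,\mathbb E_{\rm unif}[1/u]$. Hence

$$F(U;Z)\le(n+1)L(U;Z).\tag{13}$$

Jensen's inequality also gives $\|f_S\|_{1/2}\ge2^{-\mathbb E_{\rm unif}f_S\log f_S}$. Changing the retention from $a$ to any $b$ through (10) then yields

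$$\log\frac1{F(U;Z)}\le n\,D\big(\mathrm{Bern}(b)\,\|\,\mathrm{Bern}(a)\big)+\psi(b).\tag{14}$$

At $b_*=a/(2-a)$, the divergence equals $\kappa_1-b_*$. The upper bound in Section 6 instead uses $b=\sqrt2-1$ and a string with $\psi(b)\le bn/2$.

The next lemma converts an information constraint into a storage constraint. It uses covering by random symmetries, in the manner of Ahlswede (1979–1980).

**Lemma 12 (From information to stored bits).** *For every channel $U\to Z$, there is an encoder $Z'$ with at most $I+O(\log(n+1))$ bits and $F(U;Z')\le8(n+2)^2F(U;Z)$.*

*Proof.* Put $\epsilon=1/(2n+4)$. The negative part of $\log f_Z(U)$ has mean at most $\log\mathbb E(1+1/f_Z(U))\le1$. Its positive part therefore has mean at most $I+1$. By Markov's inequality, $f_Z(U)\le2^{I+2}$ with probability at least $2\epsilon$.

The values $z$ for which this event has conditional probability at least $\epsilon$ have total mass at least $\epsilon$. One of them satisfies $F(f_z)\le F(U;Z)/\epsilon$. Restrict $f_z$ to the event and normalize it. The functional $F$ is monotone and homogeneous of degree one, so the resulting density $g$ has

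$$\max g\le2^{I+2}/\epsilon,\qquad F(g)\le F(U;Z)/\epsilon^2 .$$

Draw $N=\lceil8n\max g\rceil$ independent uniform shifts $v_i$. For each $x$, Chernoff's bound gives $\sum_ig(x\oplus v_i)\ge N/2$ except with probability $e^{-n}$. Some choice of shifts thus works for all $2^n$ strings.

On input $x$, store $i$ with probability proportional to $g(x\oplus v_i)$. Then $P(i\mid x)\le2g(x\oplus v_i)/N$. Homogeneity, monotonicity and shift invariance give

$$F(U;Z')=\sum_iF\big(P(i\mid\cdot)\big)\le2F(g).\qquad\square$$

### D.3 Proof of Theorem 3

**Both strings receive half the budget.** Suppose $I_j/n\to R<1/2$ along a subsequence. Since $2^{-n}\le L^*\le\log K$, we may also assume $n^{-1}\log(1/L^*)\to\alpha$. Near-optimality and (13) give $F(U_j;Z)\le2^{-\alpha n+o(n)}$. By (14) and (5),

$$\alpha\le\kappa_1-b_*(1-R)<\kappa_1 .$$

Choose $\epsilon>0$ with $(1-\epsilon)R+\epsilon<1/2$. Fix a sufficiently large length $n_0$ in the subsequence. Its channel $U_j\to Z$ has information $R_0n_0$ and $F=2^{-\alpha_0n_0}$, where

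$$(1-\epsilon)R_0+\epsilon<1/2,\qquad\alpha':=(1-\epsilon)\alpha_0+\epsilon\kappa_1>\alpha .$$

For large $n$, apply this channel independently to $\lfloor(1-\epsilon)n/n_0\rfloor$ blocks and reveal the remaining bits. Lemma 12 turns the result into a code with at most $n/2$ bits and $F\le2^{-\alpha'n+o(n)}$. Use that code for each string. Since $\log K=o(n)$, (7) gives $L^*\le2^{-\alpha'n+o(n)}$, contradicting the definition of $\alpha$.

Both $I_j$ are therefore at least $n/2-o(n)$. Their sum is at most $n$, so both equal $n/2+o(n)$.

**Both strings lose predictive information.** Near-optimality and Proposition 4 at $\rho=1$ give, for each $j$,

$$\log\frac1{L(U_j;Z)}\ge(1+\mu_1)\kappa_1n/2-o(n).$$

By (2), $\delta_j\ge2c_an-o(n)$. Together with (1), this yields

$$M_j\le an/2-2c_an+o(n),\qquad N_j\le an/2+o(n).$$

The stated allocation has $M_j\ge an/2-c_an-1$ and $N_j\ge an/2+c_an$. It wins each of the four comparisons by at least $c_an-o(n)$. □

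## E Paired masks

We prove Proposition 7. The proofs of (7) and (13) apply to any mask law. Inequality (14) holds with $n/2$ mask variables in place of $n$.

Storing one bit from each pair of both strings gives $L^*\le3K2^{-\kappa_1n/2}$ by (7). Put $\zeta=\log\{3K(n+1)/w\}$, and let $\psi_j$ be the information profile of $U_j\to Z$ for a matching optimum. Equations (13) and (14) give

$$\kappa_1n/2-\zeta\le\log\frac1{F(U_j;Z)}\le(\kappa_1-b_*)n/2+\psi_j(b_*).$$

The function $\Delta(b)=bn-\psi_1(b)-\psi_2(b)$ therefore has $\Delta(b_*)\le2\zeta$. It is concave with $\Delta(0)=0$, and $1\le a/b_*\le2$. Hence $\Delta(a)\le4\zeta$. Finally, $N_j\ge M_j$ gives $W\le2\Delta(a)\le8\zeta$. □
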